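# Minimax control of a quantized integrator: exact error rate and the price of unit excursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the quantized error of a discrete-time integrator can be made when its input and its measured output are rounded to integers. Papadopoulos, Terraneo, Leva and Prandini proposed a switched PI controller for this plant and analyzed it for constant disturbances. We let the disturbance vary arbitrarily in an open interval of length at most one, and determine exactly the least worst-case long-run mean-square quantized error over all deterministic causal controllers. The value lies between $1/q$ and $2/q$, where $q$ is the least denominator of a fraction in the interval. It is attained by a finite-state switching rule, and also by a single adaptive controller that does not know the interval. If the interval contains no integer, confining the quantized error to two adjacent values costs a factor of at most $4/3$, which is sharp. Otherwise such confinement is impossible. Started at rest, the switched PI controller is optimal on the intervals $(0,b)$ with $b\le 1/2$. On intervals shrinking to a reduced fraction $p/q\in(0,1/2)$, its worst-case RMS error is asymptotically $\sqrt p$ times the optimum.

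## I. Introduction

This paper concerns the best regulation accuracy that feedback can achieve when the actuator and the sensor both have a fixed resolution. We consider the integrator

$$e(k+1)=e(k)+\rho(u(k))+d(k), \tag{1}$$

where $\rho$ rounds to the nearest integer, $d$ is an unmeasured disturbance, and the controller sees only $\rho(e(k))$. The model arises in clock synchronization and task scheduling, where time is counted in whole ticks.

Papadopoulos, Terraneo, Leva and Prandini [1] designed a switched proportional-integral (PI) controller for (1). For a constant disturbance they exhibit an invariant set on which $\rho(e)$ takes at most two adjacent values. Their simulations show a root mean square (RMS) quantized error about 30% below that of an ordinary PI controller. This leaves open how much further the RMS error can be reduced, and whether confining the error to two values is compatible with minimizing it.

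We answer both questions for disturbances that are only approximately constant, meaning that $a<d(k)<b$ for all $k$, with $b-a\le1$. Let $V(a,b)$ be the least worst-case long-run mean square of $\rho(e)$ over all deterministic causal controllers. The results are as follows.

- We give an exact formula for $V(a,b)$ and a finite-state rule that attains it. The formula is governed by the fraction $p/q$ of least denominator in $(a,b)$. If the interval lies within $1/(2q^2)$ of that fraction, then $V(a,b)=1/q$.
- We determine the optimum among controllers whose quantized error eventually has excursion at most one. It is at most $\frac43V(a,b)$ when $(a,b)$ contains no integer, and no such controller exists otherwise.
- One controller attains $V(a,b)$ on all these intervals simultaneously.

Six of the eight RMS values reported in [1] for the switched PI controller turn out to match the minimax value under arbitrarily small disturbance variations. The other two can be improved, one by a factor $\sqrt2$ and one by an unbounded factor. Our lower bounds need the disturbance to vary, however slightly, and are not claimed for exactly constant disturbances.

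Much of the literature on quantized feedback addresses stabilization and invariant sets [2]–[4]. Lower bounds valid for every causal controller are known for the error amplitude of sampled integrators, and are proved by comparing indistinguishable disturbances; see [5] and its references. Here the optimal amplitude of the quantized error is one, and the issue is how often that error is nonzero.

We turn this into a problem of sequential prediction. In that field, the adversary that contradicts the predictor whenever it can is standard [6], worst-case loss per symbol is studied in [7], and dictionary-based universal prediction appears in [8]. Polylogarithmic mistake bounds are known for highly repetitive words such as the Fibonacci word [9], but they do not determine the positive error rates that arise here. Our words satisfy a two-sided version of the constraints used in traffic regulation [10] and bounded density shifts [11]. We simplify them by adapting the classical desubstitution of Sturmian words [12, Ch. 2]. For rational endpoints the prediction problem is a finite mean-payoff game [13], which could be solved instance by instance. The closest work remains [1], and we know of no earlier determination of $V(a,b)$. The new ingredients are the switching rules and a counting argument that proves them optimal.

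Section II reduces control to prediction and presents the switching scheme. Section III computes the minimax value, Section IV treats unit excursion, and Section V removes the knowledge of the interval. Section VI compares the optimum with the controller of [1], and Section VII concludes.

## II. Control problem and block switching scheme

### A. Notation

As in [1], ties are rounded away from zero and $\Delta_z=z-\rho(z)$, so that $|\Delta_z|\le1/2$. A *word* is a finite or one-sided infinite sequence of integers. A *factor* is a finite, possibly empty, string of consecutive letters. For a finite binary word $t$, we write $N_0(t)$ and $N_1(t)$ for its numbers of zeros and ones. We set $1/\infty=0$.

**Definition 1 (Admissible word).** A word is *$(a,b)$-admissible* if every factor of length $n$ and sum $\sigma$ satisfies

$$na-1<\sigma<nb+1. \tag{2}$$

**Definition 2 (Legal word).** For $A,B\in(0,\infty]$, a binary word is *$[A,B]$-legal* if every factor satisfies

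$$N_1-1<B(N_0+1),\qquad N_0-1<A(N_1+1). \tag{3}$$

If $0\le a<b\le1$, admissible words are binary. Rearranging (2) shows that they are exactly the legal words for $A=(1-a)/a$ and $B=b/(1-b)$.

### B. The control problem

Write $r(k)=\rho(e(k))$ and $v(k)=\rho(u(k))$. A *controller* is any sequence of maps $(r(0),\dots,r(k))\mapsto v(k)\in\mathbb Z$. Its cost on a trajectory is the long-run version of the squared RMS index of [1]:

$$J=\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}r(k)^2 .$$

**Definition 3 (Minimax value).** $V(a,b)$ is the infimum over controllers of the supremum of $J$ over all $e(0)\in\mathbb R$ and all disturbances with $d(k)\in(a,b)$ for every $k$.

Throughout, $0<b-a\le1$. An integer shift of the interval can be absorbed in $v$. We may therefore assume that either $0\le a<b\le1$ or $a<0<b$.

### C. The effect of quantization

Define the integers

$$s(k)=r(k+1)-r(k)-v(k),\qquad \hat s(k)=-r(k)-v(k).$$

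Then

$$r(k+1)=s(k)-\hat s(k). \tag{4}$$

The controller learns $s(k)$ at time $k+1$. It can give $\hat s(k)$ any integer value by applying

$$u(k)=-r(k)-\hat s(k). \tag{5}$$

Thus $\hat s(k)$ is a prediction of $s(k)$, and the quantized error is the prediction error. Conversely, once $r(0)=0$ is fixed, any controller determines $\hat s(k)$ as a function of $s(0),\dots,s(k-1)$.

**Proposition II.1.**

1. *If $d(k)\in(a,b)$ for all $k$, then $s$ is $(a,b)$-admissible.*
2. *Let $a'<b'$ be rational and let $w$ be an infinite $(a',b')$-admissible word. There are $e(0)\in(-\frac12,\frac12)$ and $d(k)\in[a',b']$ for which $s=w$ under every controller.*

*Proof.* By (1), $s(k)=d(k)+\Delta_{e(k)}-\Delta_{e(k+1)}$. Summing over consecutive times proves the first claim.

For the second, let $D$ be a common denominator of $a'$ and $b'$. Put

$$y(k)=\sum_{i<k}w(i),\qquad \psi(t)=\min\{a't,b't\},\qquad z(k)=\sup_{m\ge0}\,\{y(m)+\psi(k-m)\}.$$

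The strict inequalities (2) hold with margin at least $1/D$. Applying the lower one for $m\le k$ and the upper one for $m>k$ gives

$$y(k)\le z(k)\le y(k)+1-1/D.$$

The unit increments of $\psi$ lie in $[a',b']$, and hence so do those of $z$.

Set $x(k)=z(k)-\frac12+\frac1{2D}$, so that $|x(k)-y(k)|<\frac12$. Take $e(0)=x(0)$ and $d(k)=x(k+1)-x(k)$. Then $e(k)=x(k)+\sum_{i<k}v(i)$, so $r(k)=y(k)+\sum_{i<k}v(i)$ and $s=w$. ∎

### D. The block switching scheme

Let $0\le a<b\le1$. We descend the Stern–Brocot tree, starting from

$$(p_0,q_0,W_0)=(0,1,\mathtt 0),\qquad (p_1,q_1,W_1)=(1,1,\mathtt 1).$$

At each step put $p=p_0+p_1$ and $q=q_0+q_1$, and proceed as follows.

- If $b\le p/q$, replace $(p_1,q_1,W_1)$ by $(p,q,W_1W_0)$.
- If $a\ge p/q$, replace $(p_0,q_0,W_0)$ by $(p,q,W_0W_1)$.
- Otherwise stop.

At every step, $p_1q_0-p_0q_1=1$ and $p_0/q_0\le a<b\le p_1/q_1$. Also, $W_c$ has length $q_c$ and begins with the letter $c$. Since $q_0q_1\le1/(b-a)$, the descent stops after finitely many moves, say $h$.

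The final $p/q$ is the unique fraction of least denominator in $(a,b)$. Indeed, any $P/Q\in(a,b)$ satisfies

$$Q=q_1(Pq_0-Qp_0)+q_0(Qp_1-Pq_1),$$

and both brackets are positive integers.

At each step define

$$V_+=q_0b-p_0,\quad V_-=p_1-q_1a,\quad B=\frac{V_+}{p_1-q_1b},\quad A=\frac{V_-}{q_0a-p_0}, \tag{6}$$

where a zero denominator gives $\infty$. Then

$$\frac1{V_+}=q_1+\frac{q_0}B,\qquad \frac1{V_-}=q_0+\frac{q_1}A. \tag{7}$$

Initially $A=(1-a)/a$ and $B=b/(1-b)$. The first move occurs exactly when $B\le1$, and the second exactly when $A\le1$. **At termination, therefore, $A,B>1$.** Unless stated otherwise, all these symbols denote their final values.

Let $\Phi_j$ be the substitution $c\mapsto W_c$ after $j$ moves, and let $\Phi=\Phi_h$.

**Proposition II.2.** *If an infinite word $w$ is $[A,B]$-legal, then $\Phi(w)$ is $(a,b)$-admissible. Conversely, every infinite $(a,b)$-admissible word has the form*

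$$s=\Phi_1(c_1)\,\Phi_2(c_2)\cdots\Phi_h(c_h)\,\Phi(w), \tag{8}$$

*where $c_1,\dots,c_h$ are binary letters and $w$ is $[A,B]$-legal.*

*Proof.* We treat one move, with $A,B$ denoting the values before it. By symmetry, assume $B\le1$. By (6), the new values satisfy $\tilde A=A-1$ and $1/\tilde B=1/B-1$. The move composes the current substitution on the right with $\phi:0\mapsto0,\ 1\mapsto10$.

We claim that an infinite binary word $w$ is $[\tilde A,\tilde B]$-legal if and only if $0\phi(w)$ is $[A,B]$-legal.

The first inequality in (3) need only be tested on factors that begin and end with 1. Such factors of $w$ and of $0\phi(w)$ correspond to each other, with counts $(N_0,N_1)$ and $(N_0+N_1-1,N_1)$. For these counts,

$$(N_1-1)/\tilde B<N_0+1\iff (N_1-1)/B<N_0+N_1 .$$

For the second inequality, note that each 1 in $0\phi(w)$ has a zero on both sides. It therefore suffices to test the factors of $0\phi(w)$ that begin and end with 0. These are exactly the words $0\phi(t)$, with $t$ a factor of $w$. If $t$ has counts $(N_0,N_1)$, then $0\phi(t)$ has counts $(N_0+N_1+1,N_1)$, and

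$$N_0-1<\tilde A(N_1+1)\iff N_0+N_1<A(N_1+1).$$

This proves the claim.

In particular, $\phi$ maps infinite $[\tilde A,\tilde B]$-legal words to $[A,B]$-legal words. Conversely, an infinite $[A,B]$-legal word contains no factor 11, because $B\le1$. It thus equals $\phi(c)\phi(w)$ for some letter $c$ and word $w$. Since $\phi(c)$ ends with 0, the claim shows that $w$ is $[\tilde A,\tilde B]$-legal. Iterating over the $h$ moves proves both statements. ∎

Call each image of a single letter in (8) a *block*. The proposed controller uses (5). At the first sample of a block it predicts a *guess* in $\{0,1\}$. The next measurement reveals the first letter, which identifies the block, and the remaining letters are then predicted without error. By (4), a block produces one error of magnitude one if the guess was wrong, and no error otherwise.

We use three kinds of guessing rule.

- $R_+$: always guess 0.
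- $R_-$: always guess 1.
- $R_{f,g}$, for integers $f,g\ge1$: guess 0 on the first $h$ blocks. Afterwards, guess 0 until that guess has been right $f$ times, then guess 1 until it has been right $g$ times, and repeat.

Each resulting predictor is a finite automaton driven by $r$, and gives $|r(k)|\le1$ for all $k\ge1$.

## III. Minimax analysis

In this section we prove that one of these rules is optimal among all controllers. When $A$ and $B$ are finite, define for integers $f,g\ge1$

$$n_f=\lceil fB\rceil-1,\qquad m_g=\lceil gA\rceil-1,\qquad \Lambda_{f,g}=\frac{n_f+m_g}{q_1(n_f+g)+q_0(m_g+f)} .$$

**Theorem III.1.** *Let $0\le a<b\le1$. Then*

$$\boxed{\,V(a,b)=\min\Big\{\,q_0b-p_0,\ \ p_1-q_1a,\ \ \inf_{f,g\ge1}\Lambda_{f,g}\Big\}\,} \tag{9}$$

*where the last term is omitted if $A$ or $B$ is infinite. One of the rules $R_+$, $R_-$, $R_{f,g}$ satisfies*

$$\sum_{k<H}\big(s(k)-\hat s(k)\big)^2\le V(a,b)\,H+K \tag{10}$$

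*for every infinite $(a,b)$-admissible word $s$ and every $H$, with $K$ depending only on $a,b$. The lower bound holds even if $|e(0)|<\frac12$ is known.*

*Proof.* Denote the right side of (9) by $F(a,b)$, or simply $F$.

*Step 1: the minimum is attained.* This needs proof only for finite $A,B$. For $0\le\lambda\le\min\{V_+,V_-\}$, equation (7) gives $\lambda q_0\le1$ and $\lambda q_1\le1$. Put

$$G_+(f)=(1-\lambda q_1)n_f-\lambda q_0f,\qquad G_-(g)=(1-\lambda q_0)m_g-\lambda q_1g .$$

Then

$$G_+(f)+G_-(g)=(n_f+m_g)\,(1-\lambda/\Lambda_{f,g}). \tag{11}$$

From $n_f\ge fB-1$, $m_g\ge gA-1$ and (7), we obtain

$$\begin{aligned}G_+(f)&\ge fB\,(1-\lambda/V_+)-(1-\lambda q_1)\ge-1,\\ G_-(g)&\ge gA\,(1-\lambda/V_-)-(1-\lambda q_0)\ge-1.\end{aligned} \tag{12}$$

If $\lambda<\min\{V_+,V_-\}$, it follows that only finitely many pairs have $\Lambda_{f,g}<\lambda$. Hence $F$ equals $V_+$, $V_-$, or some $\Lambda_{f,g}$.

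*Step 2: the upper bound.* Write $s$ as in (8). The first $h$ blocks cause at most $h$ errors.

On a prefix of $w$, rule $R_+$ makes $N_1$ errors. By (3) and $B>1$, we have $N_0\ge N_1/B-2$. The corresponding blocks thus last

$$q_0N_0+q_1N_1\ge N_1/V_+-2q_0$$

samples. So $R_+$ makes at most $V_+H+K$ errors in $H$ samples. Symmetrically, $R_-$ makes at most $V_-H+K$.

Suppose now that $F=\Lambda_{f,g}$, and take $\lambda=F$. Under $R_{f,g}$, the word $w$ splits into phases of constant guess. Their lengths are bounded, since $A$ and $B$ are finite.

Consider a phase with guess 0, other than the first. It follows a letter 1, contains $f$ zeros and some number $n$ of ones, and ends with a zero. Prepending that 1 and deleting the last zero gives a factor with $n+1$ ones and $f-1$ zeros. By (3), $n<fB$, that is, $n\le n_f$. The number of errors in the phase minus $\lambda$ times its duration is therefore

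$$(1-\lambda q_1)n-\lambda q_0f\le G_+(f).$$

The same quantity for a phase with guess 1 is at most $G_-(g)$. These two bounds sum to zero by (11). In every case, then, (10) holds with $F$ in place of $V$, and $V\le F$.

*Step 3: forced letters.* In this step and the next, $1<A,B<\infty$. For a finite binary word, let $X$ be the maximum of $N_1-BN_0$ over its suffixes, and let $Y$ be the maximum of $N_0-AN_1$. The empty suffix is included, so $X,Y\ge0$. Appending a letter acts by

$$\begin{aligned}1:\ (X,Y)&\mapsto(X+1,\ \max\{Y-A,0\}),\\ 0:\ (X,Y)&\mapsto(\max\{X-B,0\},\ Y+1).\end{aligned} \tag{13}$$

These are the usual backlog recursions for traffic constraints [10]. A word is legal exactly when all its prefixes have $X<B+1$ and $Y<A+1$. Hence a legal word can be extended by 1 exactly when $X<B$, and by 0 exactly when $Y<A$.

We claim that every finite legal word satisfies

$$Y\ge A\ \Rightarrow\ X=0,\qquad X\ge B\ \Rightarrow\ Y=0. \tag{14}$$

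Suppose that $Y\ge A$ and $X>0$. There are then suffixes $t,t'$ with $N_0(t)-AN_1(t)\ge A$ and $N_1(t')-BN_0(t')>0$. Since $A,B>1$,

$$N_0(t)\ge N_1(t)+2,\qquad N_1(t')\ge N_0(t')+1 .$$

One of $t,t'$ is a suffix of the other. If $t=t''t'$, then

$$N_0(t'')-AN_1(t'')\ge A+AN_1(t')-N_0(t')\ge A+1 .$$

If $t'=t''t$, then

$$N_1(t'')-BN_0(t'')>BN_0(t)-N_1(t)\ge2B>B+1 .$$

Both contradict (3). The second implication in (14) is symmetric.

In particular, every finite legal word has a legal one-letter extension. Call a letter of a legal word *free* if both letters could legally follow the prefix before it, and *forced* otherwise.

*Step 4: counting free letters.* For $0\le\lambda\le F$, we show that every finite legal word satisfies

$$\#\{\text{free letters}\}\ge\lambda\,(q_0N_0+q_1N_1)-1. \tag{15}$$

Give a letter $c$ the weight $1-\lambda q_c\ge0$ if it is free, and $-\lambda q_c$ if it is forced. We must show that the total weight is at least $-1$.

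List the forced letters in order and divide this list into maximal runs of equal letters. Cut the word just after the last member of each run. What remains after the last cut has only free letters, and so has nonnegative weight. The other pieces alternate between those whose forced letters are all zeros and those whose forced letters are all ones.

Take a piece with $f\ge1$ forced zeros. It either begins the word or immediately follows a forced 1. By (13) and (14), $X\le1$ at its start. Within the piece, each 1 increases $X$ by one, each forced 0 decreases $X$ by exactly $B$, and a free 0 does not increase $X$. Since $X\ge0$ at the end, the piece has at least $\lceil fB-1\rceil=n_f$ ones. All of them are free, so its weight is at least $G_+(f)$.

Symmetrically, a piece with $g$ forced ones has weight at least $G_-(g)$. By (11), two consecutive pieces have nonnegative total weight. After pairing, at most one piece is left, and its weight is at least $-1$ by (12). This proves (15).

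*Step 5: passing to a rational subinterval.* Return to general $A,B$, and fix $0<\lambda<F(a,b)$. Choose rationals $a',b'$ with $a<a'<p/q<b'<b$. The descent for $(a',b')$ makes the same moves as for $(a,b)$. Mark its quantities with primes. The numbers $A',B'$ are finite and increase to $A,B$ as $a'\downarrow a$ and $b'\uparrow b$.

We claim that $\lambda\le F(a',b')$ when $a',b'$ are close enough to $a,b$. For such endpoints, $1-\lambda/V'_\pm\ge\kappa$ for a fixed $\kappa>0$. By (12),

$$G'_+(f)+G'_-(g)\ge\kappa\,(fB'+gA')-2 .$$

If $A$ or $B$ is infinite, the right side is eventually positive for all $f,g$ at once. Otherwise it is positive except for the finitely many pairs with $f+g\le2/\kappa$. For those pairs, left continuity of the ceiling function eventually gives $\Lambda'_{f,g}=\Lambda_{f,g}>\lambda$. The claim follows from (11).

*Step 6: the lower bound.* Fix a controller and set $r(0)=0$. Build an infinite $[A',B']$-legal word $w$ one letter at a time. Given its prefix $t$, the controller's prediction after the observations $\Phi(t)$ is determined. If both letters can follow $t$, choose one different from that prediction. Otherwise choose the forced letter.

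By Propositions II.2 and II.1, $s=\Phi(w)$ is produced by some $|e(0)|<\frac12$ and some disturbance in $[a',b']\subset(a,b)$. Since $W_c$ begins with $c$, every free letter causes a nonzero quantized error. Applying (15) to $(a',b')$ gives $J\ge\lambda$. As $\lambda<F(a,b)$ was arbitrary, $V\ge F$. ∎

**Corollary III.2.** *For $0\le a<b\le1$, we have $1/q\le V(a,b)\le2/q$. Moreover, $V(a,b)=1/q$ if and only if*

$$\frac pq-\frac1{q(q+q_0)}\le a\qquad\text{and}\qquad b\le\frac pq+\frac1{q(q+q_1)} . \tag{16}$$

*In particular, for any reduced $p/q\in(0,1)$ and any $0<\eta\le1/(2q^2)$, we have $V(p/q-\eta,\,p/q+\eta)=1/q$.*

*Proof.* By (7), $V_\pm>1/q$ and $\min\{V_+,V_-\}\le1/\max\{q_0,q_1\}\le2/q$.

For finite $A,B>1$ we have $n_f\ge f$ and $m_g\ge g$. Hence $\Lambda_{f,g}\ge1/q$, with equality exactly when $n_f=f$ and $m_g=g$. This forces $A,B\le2$, and in that case $f=g=1$ gives equality. By (6), the condition $A,B\le2$ is (16).

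For the last claim, every other fraction with denominator at most $q$ is at distance at least $1/q^2$ from $p/q$. So the descent ends at $p/q$, and (16) holds. ∎

The bound $1/q$ requires neither fast nor persistent variation of the disturbance, as the next result shows. It also settles the intervals not covered by Theorem III.1.

**Proposition III.3.** *Fix a fraction $p/q$ with $q\ge1$ and any positive numbers $\varepsilon_0,\varepsilon_1,\dots$. For every controller there are $|e(0)|<\frac12$ and a disturbance with $|d(k)-p/q|\le\varepsilon_k$ such that $r(jq)\ne0$ for all $j\ge1$. If $(a,b)$ contains an integer and $b-a\le1$, then $V(a,b)=1$.*

*Proof.* Choose $0<\delta_k<\frac12$ with $\delta_k+\delta_{k+1}\le\varepsilon_k$. Put $x(k)=\frac12+kp/q+\sigma_k\delta_k$ with $\sigma_k=\pm1$, and take $e(0)=x(0)$ and $d(k)=x(k+1)-x(k)$.

When $k=jq$ with $j\ge1$, the number $e(k)-\sigma_k\delta_k$ lies in $\frac12+\mathbb Z$ and is determined by the earlier signs. Give $\sigma_k$ the sign of that number, so that $|e(k)|>\frac12$. At all other times take $\sigma_k=-1$.

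If $a<0<b$, the case $p/q=0/1$ gives $V\ge1$. Admissible letters then lie in $\{-1,0,1\}$, so $\hat s=0$ gives $V\le1$ and satisfies (10). ∎

## IV. Excursion analysis

The design goal of [1] is to keep the quantized error within two adjacent values. We now compute the cost of imposing this goal on a whole interval of disturbances.

**Definition 4 (Unit excursion).** A controller has *unit excursion* on $(a,b)$ if, for every $e(0)$ and every disturbance in $(a,b)$, there is an integer $c$ such that $r(k)\in\{c,c+1\}$ for all large $k$. Both $c$ and the transient may depend on the trajectory. We write $U(a,b)$ for the minimax value over these controllers.

**Theorem IV.1.** *If $0\le a<b\le1$, then*

$$U(a,b)=\min\{q_0b-p_0,\ p_1-q_1a\}\le\tfrac43\,V(a,b),$$

*with equality for $(a,b)=(\frac13,\frac23)$. If $(a,b)$ contains an integer, no controller has unit excursion on $(a,b)$.*

*Proof.* We begin with a Baire-type observation. Fix a controller with unit excursion. Let $\mathcal L$ be a nonempty prefix-closed family of finite words. Suppose that every infinite word whose prefixes lie in $\mathcal L$ describes a trajectory with $r(0)=0$ and disturbance in $(a,b)$.

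Then there are $t\in\mathcal L$ and $c\in\mathbb Z$ such that all errors produced after $t$, along all its extensions in $\mathcal L$, lie in $\{c,c+1\}$. Otherwise, list the integers so that each appears infinitely often. For each listed $c$ in turn, extend the current word until a new error outside $\{c,c+1\}$ occurs. The limit word contradicts unit excursion.

*Case 1: $a<0<b$.* Choose a rational $\varepsilon>0$ with $[-\varepsilon,\varepsilon]\subset(a,b)$. Let $\mathcal L$ consist of the finite $(-\varepsilon,\varepsilon)$-admissible words. The observation applies by Proposition II.1. By (2), the word $t$ followed by $\lceil1/\varepsilon\rceil$ zeros can be extended both by $+1$ and by $-1$. The two resulting errors differ by 2, a contradiction.

*Case 2: $0\le a<b\le1$.* Rules $R_+$ and $R_-$ have unit excursion, so $U\le\min\{V_+,V_-\}$.

For the converse, choose rationals with $a<a'<p/q<b'<b$. Let $\mathcal L$ consist of the finite $[A',B']$-legal words, which describe trajectories through $\Phi$. After the word $t$, the errors are either all nonnegative or all nonpositive.

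In the first case, extend $t$ by choosing 1 whenever it is legal. At a free position the prediction is at most 0, since the letter 0 would otherwise cause a negative error. Every free 1 therefore causes a nonzero error.

Every 0 in the extension is forced. By (13) and the boundedness of $X$, the quantity $N_1-B'N_0$ stays bounded along the extension. In particular, zeros occur. By (14), $Y=0$ just before each of them, so $Y\le1<A'$ from the first one onward. No later 1 is forced, and thus

$$J\ge\frac{B'}{q_1B'+q_0}=V'_+ .$$

The nonpositive case gives $J\ge V'_-$ in the same way. Letting $a'\downarrow a$ and $b'\uparrow b$ proves the formula for $U$.

It remains to bound $\theta=U/V$. If $\theta>1$, then $V=\Lambda_{f,g}$ for some $f,g$. Apply (11) and (12) with $\lambda=U$. Since $n_f+m_g\ge2$ and $Vq\ge1$,

$$2(1-\theta)\ge(n_f+m_g)(1-\theta)\ge Uq-2\ge\theta-2 .$$

Hence $\theta\le4/3$. For $(\frac13,\frac23)$ we have $U=\frac23$, while $V=\frac12$ by Corollary III.2. ∎

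## V. Analysis for an unknown disturbance range

The rules of Section II depend on $(a,b)$, whereas the controller of [1] uses no such information. We show that this information has no value in the long run. The construction is an existence result: it uses unbounded memory and may converge slowly.

**Theorem V.1.** *There is a single computable controller such that $J\le V(a,b)$ for every interval with $0<b-a\le1$, every $e(0)$, and every disturbance in $(a,b)$.*

*Proof.* Predict 0 at time zero, and let $s_*=s(0)$. Divide the remaining time into stages $n=1,2,\dots$, where stage $n$ consists of $4^n$ frames of $n$ samples each.

At the start of a frame, let $\mathcal D$ be the set of words observed in the earlier frames of the same stage. Consider all maps from the proper prefixes of words in $\mathcal D$ to $\{s_*-2,\dots,s_*+2\}$, viewed as predictors. By finite search, choose one that minimizes the largest total squared error over $\mathcal D$. Use it during the frame, and predict $s_*$ wherever it is undefined.

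Suppose that the disturbance lies in $(a,b)$. All letters of $s$ lie in $(a-1,b+1)$, which contains at most three integers. Hence each squared prediction error after time zero is at most 16. Also, at most $3^n$ frames of stage $n$ carry a word not already in $\mathcal D$.

Each word in $\mathcal D$ is a prefix of a tail of $s$, and that tail is admissible. By (10), the optimal predictor for $(a,b)$, started afresh, has loss at most $nV+K$ on every word in $\mathcal D$. Its predictions lie in $(a-1,b+1)$, so it is one of the candidates in the search. Every frame whose word is already in $\mathcal D$ therefore costs at most $nV+K$.

If time $H$ falls in stage $n\ge2$, the total cost is at most $VH+O(4^n+n3^n)$. Since $H\ge(n-1)4^{n-1}$, this is $VH+o(H)$. ∎

## VI. Comparison with the switched PI controller

For $1<\alpha<\frac32$, the controller of [1] is

$$u(k+1)=\begin{cases}\rho(u(k))+r(k), & r(k+1)=0,\\ u(k)+r(k)-\alpha\,r(k+1), & r(k+1)\ne0.\end{cases} \tag{17}$$

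We say that it *starts at rest* if $|e(0)|<\frac12$ and $u(0)=0$. This includes the initialization used for the RMS experiments in [1].

**Proposition VI.1.** *Let $0\le a<b\le\frac12$. Started at rest, controller (17) has worst-case cost exactly $b$ over the disturbances in $(a,b)$.*

*Proof.* We show that the state always satisfies one of two conditions: (i) $|e|<\frac12$ and $u=0$, or (ii) $\frac12\le e<1$ and $u=-\alpha$.

From (i), the next error is $e+d\in(-\frac12,1)$, and (17) leads to (i) or (ii). From (ii), we have $v=-1$, the next error is $e-1+d\in(-\frac12,\frac12)$, and (17) leads to (i).

In both conditions $v=-r$, so $\hat s=0$ and $r(k+1)=s(k)\in\{0,1\}$. Thus $J$ is the upper limit of the time averages of $d$, whose supremum is $b$. ∎

**Corollary VI.2.** *For controller (17) started at rest, the following hold.*

1. *On $(0,b)$ with $b\le\frac12$, its worst-case cost equals $V(0,b)=b$.*
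2. *On $(p/q-\eta,\,p/q+\eta)$, with $p/q\in(0,\frac12)$ reduced and $0<\eta\le1/(2q^2)$, its worst-case cost is $p+q\eta$ times the optimum.*
3. *On $(\bar d-\eta,\bar d+\eta)$, with $\bar d\in(0,\frac12)$ irrational, the ratio of its worst-case cost to the optimum tends to infinity as $\eta\to0$.*

*Proof.* If $a=0$, the lower fraction in the descent stays equal to $0/1$. Then $V_+=b$, $V_-=1$ and $A=\infty$, which proves the first claim. The second follows from Corollary III.2. For the third, the least denominator $q$ in the interval tends to infinity, while $V\le2/q$. ∎

Table I lists the positive disturbances used in the RMS experiments of [1]. The first six are unit fractions. For these, no controller can guarantee less than $\sqrt{\bar d}$ once the disturbance may vary at all. For $\sqrt2-1$, bounded partial quotients give a least denominator of order $\eta^{-1/2}$, which yields the last entry.

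**Table I.** RMS values reported in [1] for constant $\bar d$ over 1000 samples, and minimax RMS values on $(\bar d-\eta,\bar d+\eta)$. In the rational rows, $0<\eta\le1/(2q^2)$.

| $\bar d$ | Switched PI in [1] | $\sqrt V$ |
|---|---|---|
| $1/100$ | 0.100 | 0.100 |
| $1/50$ | 0.141 | 0.141 |
| $1/25$ | 0.200 | 0.200 |
| $1/20$ | 0.223 | 0.224 |
| $1/10$ | 0.316 | 0.316 |
| $1/5$ | 0.447 | 0.447 |
| $2/5$ | 0.632 | **0.447** |
| $\sqrt2-1$ | 0.643 | $\Theta(\eta^{1/4})$ |

Table II evaluates the formulas on wider intervals. On $(\frac38,\frac37)$ the blocks are $W_0=010$ and $W_1=10$, and the optimal rule guesses that each block differs from the previous one. It lowers the worst-case cost from $3/7$, the value for (17), to $1/5$.

**Table II.** Exact minimax values.

| $(a,b)$ | $p/q$ | $(A,B)$ | $U$ | $V$ | Optimal rule |
|---|---|---|---|---|---|
| $(0,2/5)$ | $1/3$ | $(\infty,2)$ | $2/5$ | $2/5$ | $R_+$ |
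| $(3/8,3/7)$ | $2/5$ | $(2,2)$ | $1/4$ | $1/5$ | $R_{1,1}$ |
| $(1/3,2/3)$ | $1/2$ | $(2,2)$ | $2/3$ | $1/2$ | $R_{1,1}$ |
| $(1/4,3/5)$ | $1/2$ | $(3,3/2)$ | $3/5$ | $4/7$ | $R_{2,1}$ |

The last row shows that pairs other than $f=g=1$ are needed in (9), since there $\Lambda_{1,1}=3/5$. To verify it, take $\lambda=4/7$. Then $G_+(f)\ge-2/7$ and $G_-(g)\ge2/7$ for all $f,g$, with equality at $f=2$ and $g=1$.

## VII. Conclusions and future work

We determined the minimax mean-square quantized error of (1), over deterministic causal controllers, for every open disturbance interval of length at most one. We also determined the optimum under the unit excursion requirement whenever that requirement can be met. Under small disturbance variations around a reduced fraction $p/q\in(0,\frac12)$, the switched PI controller started at rest makes about $p$ errors every $q$ samples. An optimal controller makes one, and in the worst case none makes fewer.

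Randomized controllers, measurement noise and higher-order plants are not covered. Another open problem is the exact value when the increments of $d$ are bounded by a positive constant. Proposition III.3 places it between $1/q$ and $V(a,b)$, which settles it under (16) and leaves a factor of at most two otherwise.
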